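\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\ri}{^{\mathrm{ri}}}
\newcommand{\one}{\mathbf{1}}

\title{Equilibrium Payments in Strong Implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism strongly implements a social choice function if all of its equilibria select the prescribed alternative. This leaves the payments free to vary between equilibria. We ask which payments can occur, and whether they can be made the same in all equilibria as well. We consider finite Bayesian settings with a prior of full support and equilibria in pure strategies. For \emph{weak} implementation, the possible vectors of expected payments form a polyhedron. We show that \emph{strong} implementation by deterministic mechanisms restricts the relative interior of this polyhedron by a monotone formula in strict lower bounds on the slacks of the incentive constraints, and that every such formula occurs after adding one agent and enlarging the set of alternatives. We then give strongly implementable functions with two agents, the first of whom has $2k$ types, for which every deterministic strongly implementing mechanism has $k!$ equilibria with pairwise different expected payments. Such indeterminacy occurs with independent types and it occurs with private values, but not with both. It also disappears if lotteries may be used out of equilibrium.
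\end{abstract}

\section{Introduction}

In mechanism design, several agents hold private information, their \emph{types}, and a designer wants to select the alternative $f(\theta)$ whenever the vector of types is $\theta$. She collects bids, chooses an alternative, and makes payments. Her mechanism implements the social choice function $f$ \emph{weakly} if one of its Bayesian equilibria yields $f$, and \emph{strongly} if it has an equilibrium and all its equilibria yield $f$. The second concept is meant for a designer who cannot tell which equilibrium will be played.

The payments of weak implementation are well understood. They are the solutions of a system of linear inequalities, whose solvability~\cite{Rochet}, extremal solutions~\cite{KM}, and geometry~\cite{CT} have been studied in detail. For strong implementation, Mookherjee and Reichelstein~\cite{MR} showed how to remove unwanted equilibria of a direct mechanism by offering additional bids. Building on this, Thielen and Krumke~\cite{TK} studied the complexity of deciding whether $f$ is strongly implementable with \emph{some} payments. With a single agent, they find that the suitable payments are obtained by making some incentive constraints strict. With several agents, their algorithm has to guess the payments.

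The definition in~\cite{TK} has a feature that seems to have gone unexamined. It requires all equilibria to agree on the alternative, but not on the money. In the general theory of full implementation~\cite{Jackson}, on the other hand, payments would be part of the outcome. A designer who distrusts equilibrium selection will want both to be determined. Can she always have both? More generally, what does the set of payments compatible with strong implementation look like?

We answer these questions for finite settings with a prior of full support and pure strategies. Unless stated otherwise, mechanisms are deterministic, as in~\cite{TK}. Theorem~\ref{shape} describes the possible vectors of expected payments by a monotone formula in thresholds on the slacks of the incentive constraints. The description is exact if some agent's type is independent of the others, and exact on the relative interior of the polyhedron of weak implementation in general. Theorem~\ref{universal} shows that nothing more can be said: after adding one agent and some alternatives, \emph{every} such formula occurs. In particular, the set can be disconnected, and can have the homotopy type of any finite simplicial complex.

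Our main result, Theorem~\ref{main}, is that the designer cannot always determine the payments. There are two-agent instances of size polynomial in $k$ in which $f$ is strongly implementable, but every strongly implementing mechanism, with bid sets of any cardinality, has $k!$ equilibria with different expected payments. These instances are symmetric, yet the unwanted equilibria can only be removed by payments that break the symmetry. The agents then remain free to choose how it is broken. We give one such family with independent types and one with private values. Theorem~\ref{positive} shows that the phenomenon cannot occur with independent private values, with convexly independent beliefs, or if the mechanism may use lotteries.

The closest earlier results that we know of are positive. For auctions with independent types, d'Aspremont, Cr\'emer, and G\'erard-Varet~\cite{ACG} augment a mechanism so that all equilibria give the seller the same revenue. For independent private values and random allocations, Whitmeyer~\cite{Whitmeyer} approximates any equilibrium payoff of the designer by a direct mechanism with a unique equilibrium. Matsushima~\cite{Matsushima} uses side payments to remove all misreporting that is inconsistent with the prior. Our results concern the misreporting that remains.

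\paragraph{Problem Definition}

An \emph{instance} consists of $n\ge2$ agents with finite, pairwise disjoint type sets $\Theta_i$, a prior $p$ on $\Theta=\Theta_1\times\dots\times\Theta_n$, a finite set $X$ of alternatives, valuations $V_i:X\times\Theta\to\mathbb{Q}$, and a social choice function $f:\Theta\to X$. We assume throughout that $p$ is rational and that $p(\theta)>0$ for all $\theta$. Values are \emph{private} if $V_i$ does not depend on $\theta_{-i}$. We write $T=\bigcup_i\Theta_i$, and $q_t$ for the conditional distribution on $\Theta_{-i}$ given $t\in\Theta_i$. We also write $[k]=\{1,\dots,k\}$, and $K\ri$ for the relative interior of a convex set $K$.

\begin{definition}
A \emph{mechanism} $\Gamma=(S_1,\dots,S_n,g,R)$ has arbitrary bid sets $S_i$, an outcome function $g:\prod_iS_i\to X$, and payments $R:\prod_iS_i\to\R^n$ to the agents. A profile $\beta$ of maps $\beta_i:\Theta_i\to S_i$ is an \emph{equilibrium} if the bid of every type maximizes her expected sum of valuation and payment against $\beta_{-i}$. The mechanism \emph{strongly implements} $f$ if it has an equilibrium and $g\circ\beta=f$ for each equilibrium $\beta$.
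\end{definition}

Unlike~\cite{TK}, we allow real payments. This is convenient for geometric statements and only strengthens our lower bounds. A \emph{payment scheme} is a map $P:\Theta\to\R^n$, and the payment scheme of an equilibrium $\beta$ is $R\circ\beta$. The vector $m(P)\in\R^T$ of \emph{expected payments} is given by
\[
m(P)_t=\sum_{\omega\in\Theta_{-i}}q_t(\omega)P_i(t,\omega)\qquad(t\in\Theta_i).
\]

\begin{definition}
The \emph{weak payment set} $\W\subseteq\R^T$ consists of all vectors $m(R\circ\beta)$, where $\beta$ is an equilibrium of some mechanism and $g\circ\beta=f$. The \emph{strong payment set} $\St\subseteq\W$ is defined in the same way, using only mechanisms that strongly implement $f$.
\end{definition}

We call $P$ \emph{incentive compatible} if truthful bidding is an equilibrium of the direct mechanism $(\Theta_1,\dots,\Theta_n,f,P)$. By the Revelation Principle, $\W$ is the image of the incentive compatible schemes under $m$.

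\section{Unavoidable Equilibria}

In this section, we determine which equilibria necessarily accompany a given payment scheme. The tools are adaptations of known ones: selective elimination~\cite{MR}, bets on the bids of the other agents~\cite{Matsushima}, and the duality argument for correlated types~\cite{CM}. We include proofs because we have to keep track of all equilibria, including those that yield $f$.

A \emph{deception} $\alpha$ is a profile of maps $\alpha_i:\Theta_i\to\Theta_i$. We write $\alpha t$, $\alpha\omega$, and $\alpha\theta$ for its componentwise action. It is \emph{bad} if $f\circ\alpha\ne f$. It is an \emph{automorphism} if all $\alpha_i$ are bijective and $p\circ\alpha=p$. In that case $q_{\alpha t}(\alpha\omega)=q_t(\omega)$, and hence $m(P\circ\alpha)_t=m(P)_{\alpha t}$.

A \emph{contract} for agent $i$ is a pair $y=(h,\pi)$ of maps $h:\Theta_{-i}\to X$ and $\pi:\Theta_{-i}\to\R$. For $t\in\Theta_i$, put
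\[
v_t^\alpha(h)=\sum_\omega q_t(\omega)V_i(h(\alpha\omega),t,\omega),\qquad
u_t^\alpha(y)=v_t^\alpha(h)+\sum_\omega q_t(\omega)\pi(\alpha\omega).
\]
We omit $\alpha$ if it is the identity. Given $P$, bidding $s\in\Theta_i$ in the direct mechanism amounts to choosing the contract $y_s=(f_s,P_i(s,\cdot))$, where $f_s=f(s,\cdot)$.

\begin{definition}
Let $P$ be incentive compatible. A contract $y$ for agent $i$ is \emph{admissible} if $u_t(y)\le u_t(y_t)$ for all $t\in\Theta_i$. A deception $\alpha$ is \emph{eliminated} at $P$ if $u_t^\alpha(y)>u_t^\alpha(y_{\alpha t})$ for some agent $i$, some $t\in\Theta_i$, and some admissible contract $y$ for $i$. Otherwise it \emph{survives} at $P$.
\end{definition}

All $y_s$ are admissible, and the identity always survives. In the language of~\cite{MR,TK}, the survivors are those equilibria of the direct mechanism that cannot be selectively eliminated.

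\begin{lemma}\label{survivors}
\textup{(a)} Let $\beta$ be an equilibrium of a mechanism with $g\circ\beta=f$. Then $P=R\circ\beta$ is incentive compatible, and $\beta\circ\alpha$ is an equilibrium for every $\alpha$ that survives at $P$.

\textup{(b)} For every incentive compatible $P$, finitely many bids can be added to the direct mechanism so that the equilibria are exactly the deceptions that survive at $P$.
\end{lemma}

\begin{proof}
(a) Each bid $b\in S_i$ defines a contract $y$ by $\omega\mapsto(g(b,\beta\omega),R_i(b,\beta\omega))$. It is admissible because $\beta$ is an equilibrium, and the bid $\beta_i(s)$ defines $y_s$. Against $\beta\circ\alpha$, the bid $b$ gives type $t$ the utility $u_t^\alpha(y)$. Both claims follow.

(b) Choose nonempty finite sets $Y_i$ of admissible contracts that include a witness for every eliminated deception. The new bids of agent $i$ are the triples $(y,a,b)\in Y_i\times[L]\times[L]$, where $L=|T|+1$. If agent $i$ alone makes a new bid, with $y=(h,\pi)$, and the others bid $\omega$, then the alternative is $h(\omega)$ and agent $i$ receives $\pi(\omega)$. Wherever the alternative or a payment is still undefined, use a fixed alternative and payment zero. In addition, for every ordered pair $i\ne j$ of agents who make new bids with $b_i=a_j$, agent $j$ pays a fine $M$ to agent $i$.

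No fines are paid in an equilibrium. Indeed, a type who pays one could replace her label $a$ by a number that no type of another agent uses as label $b$, which cancels her fines and changes nothing else. Now suppose that some type makes a new bid with label $a$. Then any type of another agent can make a new bid with second label $a$ and a first label that avoids all fines. She collects $M$ with probability at least $\min_\theta p(\theta)$. Utilities apart from fines are bounded independently of $M$, so this is profitable for large $M$. Thus, every equilibrium is a deception. Against a deception, a new bid acts exactly as its contract, and the claim follows from the choice of the $Y_i$.
\end{proof}

Let $Q_i(s,\omega)=2q_s(\omega)-\|q_s\|^2$ be the quadratic scoring rule, where $\|\cdot\|$ is the Euclidean norm. Note that $Q\circ\alpha=Q$ for every automorphism $\alpha$.

\begin{lemma}\label{scoring}
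Let $P$ be incentive compatible.

\textup{(a)} For every $\varepsilon>0$, the scheme $P+\varepsilon Q$ is incentive compatible, and only automorphisms survive at it.

\textup{(b)} If $\theta_j$ is independent of $\theta_{-j}$ for some agent $j$, then only automorphisms survive at $P$.
\end{lemma}

\begin{proof}
(a) For distributions $\rho$ and $q$ on $\Theta_{-i}$, the function $2\rho-\|\rho\|^2$ has expectation $\|q\|^2-\|q-\rho\|^2$ under $q$. Hence $P+\varepsilon Q$ is incentive compatible, and all contracts $(f_s,P_i(s,\cdot)+\varepsilon(2\rho-\|\rho\|^2))$ are admissible at it. Given $\alpha$ and $t$, take $s=\alpha t$ and let $\rho$ be the distribution of $\alpha\omega$ under $q_t$. Switching to this contract gains $\varepsilon\|\rho-q_s\|^2$ for type $t$. So if $\alpha$ survives, then $\rho=q_{\alpha t}$ for all $t$. By full support and $n\ge2$, all $\alpha_i$ are onto, hence bijective, and $q_{\alpha t}(\alpha\omega)=q_t(\omega)$. The ratio $p(\alpha\theta)/p(\theta)$ therefore depends only on $\theta_1$, and also only on $\theta_2$. It is thus constant and equal to one.

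(b) All types of agent $j$ agree on the distribution of $\theta_{-j}$. If $\alpha$ changes this distribution, some function of $\theta_{-j}$ has mean zero before the change and positive mean after it. Adding this function to the payments in $y_{\alpha t}$, for any $t\in\Theta_j$, eliminates $\alpha$. In the same way, any other agent eliminates $\alpha$ if it changes the distribution of $\theta_j$. A survivor thus maps the distribution $p$ to itself, and is an automorphism by full support.
\end{proof}

For $s\in\Theta_i$, consider the polytope
\[
\Lambda_s=\Big\{\lambda\in\R_+^{\Theta_i}:\sum_r\lambda_rq_r=q_s\Big\}
\]
of mixtures of types that have the same belief as $s$. Its points are probability vectors, and the unit vector $\delta_s$ is a vertex. We call the other vertices \emph{proper}. They satisfy $\lambda_s=0$, since a point with $0<\lambda_s<1$ lies between $\delta_s$ and another point of $\Lambda_s$. For independent types, the vertices are just the unit vectors. The \emph{slack} of $\lambda$ against $s$ is the affine function
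\[
\sigma_{s,\lambda}(m)=\sum_r\lambda_r\big(v_r(f_r)+m_r-v_r(f_s)\big)-m_s .
\]
It measures how much the mixture $\lambda$ prefers the truth to the bid $s$. In particular, $\sigma_{s,\delta_s}=0$.

\begin{lemma}\label{dual}
\textup{(a)} We have $m\in\W$ if and only if $\sigma_{s,\lambda}(m)\ge0$ for all $s\in T$ and all vertices $\lambda$ of $\Lambda_s$.

\textup{(b)} Let $P$ be incentive compatible and $m=m(P)$. An automorphism $\alpha$ is eliminated at $P$ if and only if there are $i$, $t\in\Theta_i$, and $h:\Theta_{-i}\to X$ such that, for $s=\alpha t$ and all vertices $\lambda$ of $\Lambda_s$,
\begin{equation}\label{crit}
\sigma_{s,\lambda}(m)>\sum_r\lambda_r\big(v_r(h)-v_r(f_s)\big)-\big(v_t^\alpha(h)-v_t^\alpha(f_s)\big).
\end{equation}
\end{lemma}

\begin{proof}
By linear programming duality, the maximum of $q_s\cdot\pi$ subject to
\[
q_r\cdot\pi\le v_r(f_r)+m_r-v_r(h)\qquad(r\in\Theta_i)
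\]
equals the minimum of $\sum_r\lambda_r(v_r(f_r)+m_r-v_r(h))$ over the vertices of $\Lambda_s$. We have $m\in\W$ exactly if, for every $s$, the program with $h=f_s$ has a solution of value $m_s$. As its value cannot exceed $m_s$, this gives (a). For (b), the constraints say that $(h,\pi)$ is admissible, and we have $u^\alpha_t(h,\pi)=v_t^\alpha(h)+q_s\cdot\pi$ and $u_t^\alpha(y_s)=v_t^\alpha(f_s)+m_s$.
\end{proof}

We may therefore speak of an automorphism surviving at a point $m\in\W$. Taking $\lambda=\delta_s$ in~\eqref{crit} shows that an agent with $V_i=0$ never eliminates an automorphism. None of the three lemmas uses the finiteness of $X$.

\section{The Shape of the Strong Payment Set}

We now show that the following class of sets describes the strong payment sets.

\begin{definition}
A \emph{threshold} is a set $\{m\in\R^T:\sigma_{s,\lambda}(m)>c\}$, where $\lambda$ is a proper vertex of $\Lambda_s$ and $c\in\mathbb{Q}$. A \emph{threshold set} is a set obtained from thresholds by finitely many unions and intersections. This includes $\emptyset$ and $\R^T$.
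\end{definition}

For independent types, the thresholds are the conditions $m_r-m_s>c$ for two types $r\ne s$ of the same agent. Let $\El$ be the set of all $m\in\R^T$ for which every bad automorphism satisfies the criterion of Lemma~\ref{dual}(b).

\begin{theorem}\label{shape}
The set $\El$ is a threshold set, and $\El\cap\W\ri\subseteq\St\subseteq\El\cap\W$. If $\theta_j$ is independent of $\theta_{-j}$ for some agent $j$, then $\St=\El\cap\W$.
\end{theorem}

\begin{proof}
There are finitely many triples $(\alpha,t,h)$. Inequality~\eqref{crit} is a threshold if $\lambda$ is proper, and does not involve $m$ otherwise. So $\El$ is a threshold set. Lemma~\ref{survivors}(a) gives $\St\subseteq\El\cap\W$.

Let $m\in\El\cap\W\ri$. Since $m+m(Q)\in\W$, we have $m-\varepsilon m(Q)\in\W$ for some $\varepsilon>0$. Choose an incentive compatible $P$ with $m(P+\varepsilon Q)=m$. Only automorphisms survive at $P+\varepsilon Q$, and none of them is bad. The mechanism of Lemma~\ref{survivors}(b) therefore strongly implements $f$, and its truthful equilibrium shows that $m\in\St$. The last claim follows in the same way from Lemma~\ref{scoring}(b).
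\end{proof}

\begin{corollary}\label{exante}
Every strongly implementable $f$ has a strongly implementing mechanism in which the expected payment vectors of any two equilibria differ only by an automorphism. In this mechanism, agent $i$ has at most $|\Theta_i|!$ such vectors, and her ex ante expected payment is the same in all equilibria.
\end{corollary}

\begin{proof}
The open set $\El$ meets $\W$, so it meets $\W\ri$. Use the mechanism from the preceding proof.
\end{proof}

The converse of Theorem~\ref{shape} holds over every instance. Here we also allow the given instance to have a single agent. Then $\Theta_{-1}$ is a single point, and Lemma~\ref{dual}(a) remains valid.

\begin{theorem}\label{universal}
Let $F$ be any threshold set of an instance with weak payment set $\W$. There is an instance with a larger set of alternatives, the same agents, types, and prior, and one additional agent of independent uniform type, whose payment sets are
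\[
\W'=\W\times\R\one\qquad\text{and}\qquad\St'=(\W\cap F)\times\R\one .
\]
Here $\R\one$ is the set of constant payment vectors of the additional agent.
\end{theorem}

The idea is to write $F$ in conjunctive normal form and to give the new agent one type for each clause and one special type. Exchanging a clause with the special type will be a bad deception, and it will be eliminated exactly if the clause is satisfied.

\begin{proof}
Write $F=\bigcap_{C\in\mathcal C}\bigcup_{a\in C}\{\sigma_{s_a,\lambda^a}>c_a\}$, where the \emph{clauses} $C$ are pairwise disjoint index sets with union $A$. Extend each $\lambda^a$ by zero to $T$. Let $\nu_s$ be the number of clauses that contain some $a$ with $s_a=s$. In the given instance, put
\[
\psi_{s,\lambda}(h)=\sum_r\lambda_r\big(v_r(h)-v_r(f_s)\big)-\big(v_s(h)-v_s(f_s)\big),\qquad
\mu_a=\min_h\psi_{s_a,\lambda^a}(h).
\]
Let $\Delta_a=D\nu_{s_a}+c_a-\mu_a$ for a positive integer $D$. The vertex $\lambda^a$ is the only point of $\Lambda_{s_a}$ whose support lies in that of $\lambda^a$. Hence every other vertex $\lambda$ puts a mass $\eta(\lambda,a)<1$ on this support. We can therefore choose $D$ so large that all $\Delta_a$ are positive and
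\begin{equation}\label{large}
\psi_{s_a,\lambda}(h)+\eta(\lambda,a)\Delta_a-D\nu_{s_a}<0
\end{equation}
for all $a$, all $h$, and all vertices $\lambda\ne\lambda^a$. Let $\Delta=\max(\{0\}\cup\{\Delta_a:a\in A\})$ and $M=D+\Delta$.

\emph{The instance.} The new agent $0$ has the type set $J=\mathcal C\cup\{*\}$. The new set of alternatives is $X\times Z$, where $Z$ is the disjoint union of $A$, $\Theta$, and $\{\circ,\bullet\}$. We set
\[
f'(*,\theta)=(f(\theta),\circ),\qquad f'(C,\theta)=(f(\theta),\bullet)\quad(C\in\mathcal C).
\]
For $t\in T$, $z\in Z$, and $j\in J$, let $E_t(z,j)=0$, with the exceptions
\[
E_t(\bullet,*)=M,\qquad E_t(a,*)=\Delta_a\ \text{ if }\lambda^a_t>0,\qquad E_{s_a}(a,C)=D\ \text{ if }a\in C .
\]
Fix $\theta^0\in\Theta$. The valuations are $V_0'((x,z),j,\theta)=\one[z=\theta]$ and, for $i\ge1$,
\[
V_i'((x,z),j,\theta)=V_i(x,\theta)+\one[\theta_{-i}=\theta^0_{-i}]\cdot\frac{|J|\,E_{\theta_i}(z,j)}{q_{\theta_i}(\theta^0_{-i})}.
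\]
The polytopes $\Lambda_s$ of the old agents are unchanged. So are their slacks, because $E_t(\circ,*)=E_t(\bullet,C)=0$. The slacks of agent $0$ are the differences of her payments. Thus $\W'=\W\times\R\one$.

\emph{The relevant deceptions.} By Lemma~\ref{scoring}(b), only automorphisms can survive. Suppose that an automorphism satisfies $\alpha\theta\ne\theta$ for some $\theta\in\Theta$. In the contract $y_{\alpha j}$ of agent $0$, change the $Z$-component at the bids $\alpha\theta$ to $\theta$. This leaves all truthful utilities unchanged and gains $p(\theta)$ under $\alpha$, so $\alpha$ is eliminated.

It remains to consider deceptions in which the old agents are truthful and agent $0$ applies a permutation $\tau$ of $J$. Agent $0$ cannot eliminate them, since her types have the same preferences. They are bad exactly if $\tau*\ne*$. Fix such a $\tau$, a type $s\in\Theta_i$ with $i\ge1$, and a map $h':J\times\Theta_{-i}\to X\times Z$. Let $h_j$ be the $X$-component of $h'(j,\cdot)$, and let $z_j$ be the $Z$-component of $h'(j,\theta^0_{-i})$. Then~\eqref{crit} reads
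\begin{equation}\label{crit2}
\sigma_{s,\lambda}(m)>\frac1{|J|}\sum_j\psi_{s,\lambda}(h_j)+\sum_r\lambda_r\sum_jE_r(z_j,j)-\Big(\sum_jE_s(z_{\tau j},j)-M\Big).
\end{equation}

\emph{Points of $\W\cap F$.} Let $m\in\W\cap F$ and $\tau*\ne*$. The clause $C=\tau^{-1}(*)$ contains some $a$ with $\sigma_{s,\lambda^a}(m)>c_a$, where $s=s_a$. Let all $h_j$ attain $\mu_a$, and put $z_*=a$ and $z_{\tau*}=\bullet$. For every clause $j\ne C$, let $z_{\tau j}$ be some $b\in j$ with $s_b=s$ if there is one, and $\circ$ otherwise. The last bracket in~\eqref{crit2} is then $D\nu_s$. The sum $\sum_jE_r(z_j,j)$ is at most $D(\nu_s-1)$ for $r=s$, and equals $\Delta_a\one[\lambda^a_r>0]$ for $r\ne s$. So the right-hand side of~\eqref{crit2} is negative for $\lambda=\delta_s$, equals $c_a$ for $\lambda=\lambda^a$, and is negative for all other vertices by~\eqref{large}. Since slacks are nonnegative on $\W$, the deception is eliminated.

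\emph{Points of $\W\setminus F$.} Suppose that $m\in\W$ satisfies no threshold of the clause $C$. Let $\tau$ be the transposition of $*$ and $C$, and assume that $s$ and $h'$ satisfy~\eqref{crit2} for all vertices. With $\varphi(z)=E_s(z,*)-E_s(z,C)$, the inequality for $\delta_s$ says that
\[
\varphi(z_C)-\varphi(z_*)>M.
\]
We have $\varphi(\bullet)=M$, and $\varphi(a)=-D$ if $a\in C$ and $s_a=s$. All other values of $\varphi$ lie in $[0,\Delta]$. Hence $z_C=\bullet$, and $z_*=a$ for some $a\in C$ with $s_a=s$. All $E_r$ are nonnegative and the last bracket in~\eqref{crit2} is at most $D\nu_s$. The inequality for $\lambda^a$ thus gives $\sigma_{s,\lambda^a}(m)>\mu_a+\Delta_a-D\nu_s=c_a$, a contradiction. So a bad deception survives at $m$. Theorem~\ref{shape} now yields the formula for $\St'$.
\end{proof}

\begin{corollary}
For every nonempty finite simplicial complex $K$, there is an instance with two agents and independent uniform types whose strong payment set is homotopy equivalent to $K$.
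\end{corollary}

\begin{proof}
Let $K$ have the vertex set $[d]$. Let $B_r$ be the set of all $x\in(0,1)^d$ with $x_r>1/2$ and $\{l:x_l\ge1/2\}\in K$. Each $B_r$ is a finite union of open rational boxes. For a nonempty $I\subseteq[d]$, the set $\bigcap_{r\in I}B_r$ is empty if $I\notin K$. Otherwise it is star-shaped about the point with coordinates $3/4$ on $I$ and $1/4$ elsewhere. By the nerve theorem (an open cover of a metric space whose nonempty intersections are contractible has a nerve homotopy equivalent to the space), $B=\bigcup_rB_r$ is homotopy equivalent to $K$.

Take a single agent with uniform type in $X=\{0,\dots,d\}$, with $f(t)=t$ and $V(x,t)=2\cdot\one[x=t]$. Her slacks are $2+m_r-m_s$ for $r\ne s$. Hence $F=\{m:(m_r-m_0)_{r\in[d]}\in B\}$ is a threshold set contained in $\W$. Theorem~\ref{universal} gives a strong payment set homeomorphic to $B\times\R^2$.
\end{proof}

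\section{Indeterminacy of the Payments}

In this section, we show that the permutations in Corollary~\ref{exante} cannot be avoided.

\begin{theorem}\label{main}
For every $k\ge2$, there is a two-agent instance in which $f$ is strongly implementable, but every deterministic mechanism that strongly implements $f$ has at least $k!$ equilibria with pairwise different vectors of expected payments to agent~$1$. The instance can be chosen to have either of the following forms:
\begin{enumerate}
\item[\textup{(i)}] independent uniform types, $|\Theta_1|=2k$, $|\Theta_2|=2k^2-k$, and $|X|=5$;
\item[\textup{(ii)}] private values, $|\Theta_1|=k^2(k+1)$, $|\Theta_2|=k(k+1)$, and $|X|=3k$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{exante}, an agent with $2k$ types never needs more than $(2k)!$ vectors. The worst case is therefore $2^{\Theta(k\log k)}$.

Call an automorphism $\gamma$ a \emph{symmetry} if $f\circ\gamma=f$ and $V_i(x,\gamma\theta)=V_i(x,\theta)$ for all $i$, $x$, and $\theta$. A change of the summation variable gives $u_t^{\alpha\circ\gamma}=u^\alpha_{\gamma t}$. So $\alpha\circ\gamma$ survives at $P$ if and only if $\alpha$ does, and it is bad if and only if $\alpha$ is. In particular, symmetries survive at every $P$. By Lemma~\ref{survivors}(a), a strongly implementing mechanism with an equilibrium of expected payments $m$ also has one of expected payments $(m_{\gamma t})_{t\in T}$. It thus suffices to construct instances in which $\St\ne\emptyset$, the permutations of $[k]$ act as symmetries, and only the identity fixes the payments of agent $1$ at any point of $\St$. In both constructions $V_2=0$, so only agent $1$ can eliminate automorphisms.

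\begin{proof}[Proof of Theorem~\ref{main}\textup{(i)}]
For each $s\in[k]$, agent $1$ has two types $w_s$ and $d_s$, which form \emph{class} $s$. The types of agent $2$ are the numbers $j\in[k]$ and the triples $(a,b,e)$ with distinct $a,b\in[k]$ and $e\in\{+,-\}$. Let $X=\{0,1,2,\rightarrow,\leftarrow\}$ and
\[
f(t,j)=\one[t\text{ has class }j],\qquad f(t,(a,b,+))=2,\qquad f(t,(a,b,-))=0 .
\]
We specify the \emph{worth} $V_1/|\Theta_2|$ of each alternative, so that $v_t(h)$ is a plain sum of worths. It is zero except in the following cases.
\begin{itemize}
\item At $j\in[k]$, alternative $1$ is worth $k$ to both types of class $j$.
\item At $(a,b,e)$, the arrow $\rightarrow$ has tail $a$ and head $b$, and the arrow $\leftarrow$ has tail $b$ and head $a$. An arrow with tail $s$ and head $r$ is worth $k+2$ to $w_r$, is worth $1$ to each $w_l$ with $l\notin\{r,s\}$, and is worth $1$ to $d_s$ if $e=+$.
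\end{itemize}
Every permutation of $[k]$ induces a symmetry. On $\W$, the two types of class $s$ have a common expected payment, which we call $m_s$. The slack of a type of class $r\ne s$ against a type of class $s$ is $k+m_r-m_s$.

We first show that every $m\in\St$ satisfies
\begin{equation}\label{rods}
|m_a-m_b|>1\qquad\text{for all }a\ne b.
\end{equation}
Let $\alpha$ exchange $(a,b,+)$ and $(a,b,-)$ and fix all other types. This automorphism is bad, so some $t$ and $h$ satisfy~\eqref{crit}. Since $v_t^\alpha(f_t)=v_t(f_t)=k$, the inequality for $\delta_t$ gives $v_t^\alpha(h)>v_t(h)$. This is only possible if $t=d_s$ with $s\in\{a,b\}$ and $h(a,b,-)$ is the arrow with tail $s$. Moreover, $v_t^\alpha(h)=v_t(h)+1$.

Let $r$ be the head of this arrow, and compare the worths of $h$ to $w_r$ and to $d_s$. Their difference is $k+2$ at $(a,b,-)$ and at least $-k$ at $j=s$. It is nonnegative elsewhere, because every arrow with tail $s$ is worth at least $1$ to $w_r$. Hence $v_{w_r}(h)-v_t(h)\ge2$, and~\eqref{crit} for $\delta_{w_r}$ gives
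\[
k+m_r-m_s>v_{w_r}(h)-\big(v_t(h)+1-k\big)\ge k+1 .
\]
This proves~\eqref{rods}. In particular, no nontrivial permutation of $[k]$ fixes $(m_1,\dots,m_k)$.

It remains to show that $\St\ne\emptyset$. Put $m_s=s(1+1/k)$ and pay nothing to agent $2$. Then~\eqref{rods} holds, $m\in\W$, and all slacks between different classes are positive. Let $\alpha$ be an automorphism that survives at $m$. We modify $f_{\alpha t}$ at a single bid of agent $2$. By~\eqref{crit}, there is no modification that raises $v_t^\alpha$ by some amount $\zeta$, raises $v_{t'}$ by less than $\zeta$ for $t'$ in the class of $\alpha t$, and raises all other $v_{t'}$ by at most $\zeta$.

Let $t$ have class $j$. If $\alpha j$ is not the class of $\alpha t$, put alternative $1$ at the bid $\alpha j$. This raises $v_t^\alpha$ by $k$. It raises $v_{t'}$ by $k$ if $t'$ has class $\alpha j$, and by zero otherwise, a contradiction. So $\alpha$ permutes the numbers in $[k]$ and the classes in the same way. After composing with a symmetry, we may assume that it fixes every $j\in[k]$ and preserves every class.

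Now let $\alpha(a,b,e)=(a',b',e')$. If $b'\ne b$, take $t=w_b$ and put $\rightarrow$ at the bid $(a',b',e')$. This raises $v_t^\alpha$ and $v_{w_{b'}}$ by $k+2$, and all other $v_{t'}$ by at most $1$, again a contradiction. Using $\leftarrow$, we obtain $a'=a$ in the same way.

Finally, suppose that $\alpha$ exchanges $(a,b,+)$ and $(a,b,-)$. Write $\{a,b\}=\{r,s\}$ with $m_r-m_s>1$. Take $t=d_s$ and put the arrow with tail $s$ at the bid $(a,b,-)$. This raises $v_t^\alpha$ by $1$. It raises $v_{t'}$ by zero in class $s$, by $k+2$ for $t'=w_r$, and by at most $1$ otherwise. The slack of $w_r$ exceeds $k+1$, so~\eqref{crit} holds and $\alpha$ is eliminated. Thus $\alpha_2$ is the identity and $\alpha_1$ preserves the classes, so $\alpha$ is not bad. By Theorem~\ref{shape}, $m\in\St$.
\end{proof}

The indeterminacy in this instance is large. Incentive compatibility allows the expected payments of two types of agent $1$ to differ by at most $k$. By~\eqref{rods}, the expected payment of each single type of agent $1$ varies by more than $k-1$ over the equilibria of any strongly implementing mechanism.

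\begin{proof}[Proof of Theorem~\ref{main}\textup{(ii)}]
Identify the nonzero elements of $\mathbb{Z}_{k+1}$ with $[k]$. Let $\Theta_2=[k]\times\mathbb{Z}_{k+1}$ and $\Theta_1=\Theta_2\times[k]$. We call $\ell$ the \emph{layer} of $(j,\ell)\in\Theta_2$. For $\xi=(j,\ell)$ and $\omega=(j',\ell')$, let $q(\xi,\omega)$ be an injective function of the pair $(\one[j=j'],\,\ell'-\ell)$ with positive rational values, such that $q(\xi,\xi)=3/4$ and $\sum_\omega q(\xi,\omega)=1$. Let $p((\xi,s),\omega)$ be proportional to $s\cdot q(\xi,\omega)$. Then type $(\xi,s)$ has the belief $q(\xi,\cdot)$, and her probability is proportional to $s$.

An automorphism preserves marginal probabilities, and hence the component $s$. As $q$ takes the value $3/4$ only on the diagonal, it follows that $\alpha_1(\xi,s)=(\alpha_2\xi,s)$ and that $\alpha_2$ preserves $q$. The automorphisms are therefore given by
\[
\alpha_2(j,\ell)=(\tau j,\ell-c),
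\]
where $\tau$ is a permutation of $[k]$ and $c\in\mathbb{Z}_{k+1}$.

Let $X=\{x_s,z_s,o_s:s\in[k]\}$. If $\xi$ has layer $\ell\ne0$, let $f((\xi,s),\omega)=o_\ell$. If $\xi$ has layer $0$, let $f((\xi,s),\omega)$ be $x_s$ for $\omega=\xi$ and $z_s$ otherwise. Put $M=1/\min q$. A type $(\xi,s)$ with $\xi$ in layer $\ell$ has the private valuation $V_{\ell,s}$ given by
\[
\begin{array}{c|cccc}
 & x_s & z_s & o_\ell & \text{all others}\\\hline
\ell=0 & 1 & -1 & & 0\\
\ell\ne0 & 1 & -1+\frac12\one[\ell=s] & -3M & -M
\end{array}
\]
The automorphisms with $c=0$ are symmetries, and all others are bad.

The matrix $q$ is strictly diagonally dominant, so its rows are linearly independent. The vertices of $\Lambda_{(\xi,s)}$ are thus the vectors $\delta_{(\xi,r)}$ with $r\in[k]$. For $r\ne s$, the slack is $\frac12+m_{\xi,r}-m_{\xi,s}$ in layer $0$, and $m_{\xi,r}-m_{\xi,s}$ in the other layers.

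Let $c\ne0$ and $\alpha t=(\xi,s)$, where $\xi$ has layer $\ell$. Then $v_t^\alpha(h)=\sum_\omega q(\xi,\omega)V_{\ell+c,s}(h(\omega))$. With $\varphi=V_{\ell+c,s}-V_{\ell,s}$, inequality~\eqref{crit} for $\delta_{(\xi,s)}$ becomes
\begin{equation}\label{own}
\sum_\omega q(\xi,\omega)\big(\varphi(h(\omega))-\varphi(f_{(\xi,s)}(\omega))\big)>0 .
\end{equation}
If $\ell\ne0$, this is impossible, because $\varphi(o_\ell)\ge2M$ and all other values of $\varphi$ are at most $M+1$. If $\ell=0$, then $\varphi(x_s)=0$, $\varphi(z_s)=\frac12\one[s=c]$, and all other values are at most $-M$. By the choice of $M$, inequality~\eqref{own} holds exactly if $s=c$, the map $h$ uses only $x_s$ and $z_s$, and it selects $z_s$ with probability $\frac14+\zeta$ for some $\zeta>0$. This requires $h(\xi)=z_s$, so the smallest possible value of $\zeta$ is $\frac12$. For such an $h$, the remaining inequalities~\eqref{crit} are
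\[
\tfrac12+m_{\xi,r}-m_{\xi,c}>\tfrac32\zeta\qquad(r\ne c).
\]
Consequently, $m\in\El$ if and only if for every $c\in[k]$ there is some $j\in[k]$ with
\[
m_{(j,0),r}-m_{(j,0),c}>\tfrac14\qquad\text{for all }r\ne c .
\]
In that case, the $k$ rows of the matrix $(m_{(j,0),r})_{j,r}$ have their unique minima in $k$ different columns. The rows are then distinct, so no nontrivial $\tau$ fixes the matrix.

Finally, put $m_{(j,0),r}=\frac13\one[r\ne j]$, and let the payments of agent $1$ be zero in the other layers. The polyhedron $\W$ is a product of one factor for each agent, and this point lies in the relative interior of the first factor. The second factor contains $0$, and we choose any point of its relative interior. The result lies in $\El\cap\W\ri$, and hence in $\St$.
\end{proof}

\section{Scenarios with Determinate Payments}

We conclude with three scenarios in which the payments can be made independent of the equilibrium, at an arbitrarily small cost. In the first, the mechanism may use \emph{lotteries}: the set $X$ is replaced by the set of probability distributions on $X$, and valuations are extended by taking expectations. Strong implementability and $\St$ then refer to such mechanisms. Since $f$ is unchanged, so is $\W$, and no proper lottery is ever drawn in equilibrium. The other two scenarios are the familiar ones of~\cite{ACG,Whitmeyer} and of~\cite{CM}.

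\begin{theorem}\label{positive}
Suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] Mechanisms may use lotteries.
\item[\textup{(b)}] Types are independent and values are private.
\item[\textup{(c)}] No belief $q_s$ lies in the convex hull of the beliefs of the other types of the same agent.
\end{enumerate}
If some mechanism $\Gamma$ strongly implements $f$, then $\W\ri\subseteq\St$. Moreover, $f$ is strongly implemented by a finite mechanism all of whose equilibria have the same payment scheme. This scheme can be chosen arbitrarily close to an average of payment schemes of equilibria of $\Gamma$.
\end{theorem}

\begin{proof}
We claim that an automorphism $\alpha$ that is eliminated at some $m'\in\W$ is eliminated at every $m\in\W\ri$.

In case (a), write $m=\varepsilon m'+(1-\varepsilon)m''$ with $m''\in\W$ and $0<\varepsilon<1$. Then $\sigma_{s,\lambda}(m)\ge\varepsilon\sigma_{s,\lambda}(m')$. Replacing $h$ by the lottery $\varepsilon h+(1-\varepsilon)f_s$ multiplies the right-hand side of~\eqref{crit} by $\varepsilon$, which proves the claim. In case (b), we have $u_t^\alpha=u_t$. So $\alpha$ survives exactly if the nonnegative numbers $u_t(y_t)-u_t(y_{\alpha t})$, $t\in T$, sum to zero. The payments cancel in this sum, since $u_t(y_s)=v_t(f_s)+m_s$. In case (c), $\Lambda_s=\{\delta_s\}$, so~\eqref{crit} does not involve $m$.

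Let $G$ be the set of automorphisms that survive at all points of $\W$. By the claim, these are exactly the automorphisms that survive at any given point of $\W\ri$. Let $P$ be the payment scheme of an equilibrium of $\Gamma$. By Lemma~\ref{survivors}(a), no $\alpha\in G$ is bad, and each $P\circ\alpha$ is the payment scheme of an equilibrium of $\Gamma$. In particular, $\W\ri\subseteq\El$. The inclusions of Theorem~\ref{shape} were proved without using the finiteness of $X$, so $\W\ri\subseteq\St$.

Next, we show that $G$ is a group. Let $\alpha,\alpha'\in G$, let $P'$ be incentive compatible, and let $\Gamma'$ be the mechanism of Lemma~\ref{survivors}(b) for $P'$. Then $\alpha$ is an equilibrium of $\Gamma'$ that yields $f$, so $P'\circ\alpha$ is incentive compatible. As $\alpha'$ survives at $P'\circ\alpha$, Lemma~\ref{survivors}(a) shows that $\alpha\circ\alpha'$ is an equilibrium of $\Gamma'$. It therefore survives at $P'$. Thus $G$ is closed under composition and is a finite group. We have also seen that it acts linearly on $\W$, so it preserves $\W\ri$.

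Choose an incentive compatible $P^1$ with $m(P^1)\in\W\ri$. For $0<\varepsilon<1$, put
\[
\bar P=\frac1{|G|}\sum_{\alpha\in G}\big((1-\varepsilon)P+\varepsilon P^1\big)\circ\alpha+\varepsilon Q .
\]
The average is incentive compatible, and its expected payments lie in $\W\ri$. Since $m(Q)$ is a recession direction of $\W$, we also have $m(\bar P)\in\W\ri$. By Lemma~\ref{scoring}(a), the deceptions that survive at $\bar P$ are exactly the elements of $G$. They are the equilibria of the mechanism of Lemma~\ref{survivors}(b) for $\bar P$, and each of them satisfies $f\circ\alpha=f$ and $\bar P\circ\alpha=\bar P$. As $\varepsilon\to0$, the scheme $\bar P$ tends to the average of the schemes $P\circ\alpha$.
\end{proof}

In particular, lotteries that are never drawn in equilibrium reduce the $k!$ payment vectors of Theorem~\ref{main} to a single one.

\begin{thebibliography}{10}

\bibitem{ACG} C.~d'Aspremont, J.~Cr\'emer, and L.-A.~G\'erard-Varet (2005): \emph{Unique implementation in auctions and in public goods problems}. \'Economie publique 17.

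\bibitem{CM} J.~Cr\'emer and R.~P. McLean (1988): \emph{Full extraction of the surplus in Bayesian and dominant strategy auctions}. Econometrica 56, pp.~1247--1257.

\bibitem{CT} R.~A. Crowell and N.~M. Tran (2016): \emph{Tropical geometry and mechanism design}. arXiv:1606.04880.

\bibitem{Jackson} M.~O. Jackson (1991): \emph{Bayesian implementation}. Econometrica 59, pp.~461--477.

\bibitem{KM} N.~Kos and M.~Messner (2013): \emph{Extremal incentive compatible transfers}. Journal of Economic Theory 148, pp.~134--164.

\bibitem{Matsushima} H.~Matsushima (1993): \emph{Bayesian monotonicity with side payments}. Journal of Economic Theory 59, pp.~107--121.

\bibitem{MR} D.~Mookherjee and S.~Reichelstein (1990): \emph{Implementation via augmented revelation mechanisms}. Review of Economic Studies 57, pp.~453--475.

\bibitem{Rochet} J.-C. Rochet (1987): \emph{A necessary and sufficient condition for rationalizability in a quasi-linear context}. Journal of Mathematical Economics 16, pp.~191--200.

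\bibitem{TK} C.~Thielen and S.~O. Krumke (2009): \emph{Complexity of strong implementability}. arXiv:0909.5029.

\bibitem{Whitmeyer} M.~Whitmeyer (2026): \emph{Principal revelations of the revelation principle}. arXiv:2611.30612.

\end{thebibliography}
\end{document}
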